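# Heat Flow Limits for Doubly Stochastic Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkformers are transformers whose attention matrices are normalized to be doubly stochastic. Their tokens are expected to follow the heat equation when the attention bandwidth $\varepsilon$ vanishes. This prediction comes from an expansion around a fixed smooth density, which does not control the solutions of the dynamics. We prove it without any smoothness assumption. The mean-field dynamics converges for every compactly supported initial density, at the optimal Wasserstein rate $\sqrt\varepsilon$ when the entropy is finite. We also bound the error of networks with $n$ random tokens, finitely many layers and feed-forward blocks. In dimension $d$, the heat flow emerges if and only if $n\varepsilon^{d/2}\to\infty$.

## 1 Introduction

In a transformer, attention weights are usually normalized row by row with a softmax. Normalizing the columns as well gives the Sinkformer of Sander et al. (2022). Its attention matrix is an entropic optimal transport plan from the distribution of the tokens to itself. Sander et al. computed the small-bandwidth limit of the velocity that this plan induces on a fixed smooth density, and recognized the velocity of the heat equation.

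Whether the tokens actually follow the heat equation is a different question. At a fixed bandwidth, attention moves mass by a smooth invertible map and regularizes nothing. The natural Lipschitz constant of the velocity is of order $1/\varepsilon$, so perturbative arguments lose factors like $e^{t/\varepsilon}$. The tokens could therefore form clusters or sheets at the scale $\sqrt\varepsilon$, where the expansion fails. To our knowledge, unconditional convergence was previously known only for Gaussian data.

We settle the question with a single scalar. The Gaussian kernel is a convolution square, so every self-transport plan has a square root in $L^2$. We call the Dirichlet energy of this square root the *defect*. The defect bounds the rate at which the tokens depart from the heat flow. It also forces the dynamics to produce entropy. Since the second moment limits the available entropy, the defect must be small on average.

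**Organization and contributions.**

- We describe the model and review what is known about its diffusion limit (§2).
- We introduce the defect and prove the two inequalities above, for arbitrary token configurations (§3).
- We prove convergence of the mean-field dynamics, with an optimal dependence on the bandwidth and on the initial entropy (§4.1).
- We prove a non-asymptotic bound for finite networks, in which $O(\varepsilon^{-1}\log n)$ layers suffice per unit of time (§4.2). We then determine exactly how many tokens are needed (§4.3).

All proofs are in the appendix.

**Notation.** We write $g_s$ for the density of $\mathcal N(0,sI)$ on $\mathbb R^d$, so that $\rho*g_t$ solves $\partial_t\rho=\frac12\Delta\rho$. The quadratic Wasserstein distance is $W_2$, the second moment is $M(\mu)=\int|x|^2d\mu$, and the entropy of a density is $H(\rho)=-\int\rho\log\rho$. Finite entropy means $\rho\log\rho\in L^1$. We use $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $A:B=\operatorname{tr}(A^\top B)$. The letter $C$ denotes universal constants. The variables $G,G_0,G_1,\dots$ are standard Gaussian vectors, independent of each other and of the data.

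## 2 Background

We first define the dynamics on tokens and on measures. We then review two lines of work: small-bandwidth expansions, and particle methods for diffusion.

### 2.1 Sinkhorn attention

Let $\mathbf x=(x_1,\dots,x_n)$ be $n\ge2$ tokens in $\mathbb R^d$. The matrix $(e^{\langle x_i,x_j\rangle/\varepsilon})_{ij}$ has a unique doubly stochastic diagonal rescaling (Sinkhorn, 1964). It can be written, for a unique $f\in\mathbb R^n$, as

$$P_{ij}=\exp\Big(f_i+f_j-\frac{|x_i-x_j|^2}{2\varepsilon}\Big).\tag{1}$$

In particular, $P$ is symmetric and positive semidefinite. An attention sublayer with step $\tau>0$ is the map

$$x_i^+=x_i+\frac\tau\varepsilon\Big(x_i-\sum_jP_{ij}x_j\Big).\tag{2}$$

This is the setting in which Sander et al. derive the heat equation, up to the normalization of time. The query–key product is the identity, the value matrix is its opposite, and the update is recentred at $x_i$.

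**From tokens to measures.** Let $\mu$ be a compactly supported probability measure. There is a unique finite positive measure $\hat\mu$ such that

$$\pi(dx,dy)=g_\varepsilon(x-y)\,\hat\mu(dx)\,\hat\mu(dy)\tag{3}$$

has both marginals equal to $\mu$. This coupling is the entropic self-transport plan. Among measures on a fixed compact set, $\hat\mu$ depends weakly continuously on $\mu$ (Feydy et al., 2019).

Throughout, $(X,Y)\sim\pi$ and $U=Y-X$. The law of $Y$ given $X=x$ is proportional to $g_\varepsilon(x-y)\hat\mu(dy)$, which makes sense for every $x\in\mathbb R^d$. We set

$$v_\mu(x)=\frac{x-\mathbb E[Y\mid X=x]}{\varepsilon}.$$

When $\mu$ is the empirical measure of the tokens, (2) reads $x_i^+=x_i+\tau v_\mu(x_i)$. The mean-field, infinite-depth Sinkformer is

$$\partial_t\mu_t+\operatorname{div}(\mu_tv_{\mu_t})=0.\tag{4}$$

A *solution* is a weakly continuous curve that satisfies (4) in distributions and whose supports stay bounded on bounded time intervals. Solutions exist for every compactly supported $\mu_0$ (see §A.5), and our results hold for all of them. Carlier et al. (2024) and Castin et al. (2025) study the well-posedness of such equations at a fixed bandwidth.

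### 2.2 Small-bandwidth expansions

For a fixed, sufficiently regular density $\rho$, one has $v_\rho\to-\frac12\nabla\log\rho$ as $\varepsilon\to0$. Substituting this limit in (4) gives the heat equation (Sander et al., 2022). Related static expansions are used in manifold learning (Marshall and Coifman, 2019; Wormell and Reich, 2021).

The closest work to ours is that of Agarwal et al. (2024). They study the mean-field version of (2) with $\tau=\varepsilon$ and prove refined one-step expansions for smooth marginals. Their passage to many steps relies on consistency and stability properties of the scheme. As far as we know, these have been verified only in Gaussian examples. Such expansions do not exclude fine structure along the flow, and they do not apply to empirical measures.

### 2.3 Deterministic particle methods

Approximating a diffusion by interacting particles is a classical idea (Degond and Mustieles, 1990; Lions and Mas-Gallic, 2001; Carrillo et al., 2019). Craig et al. (2023) and Carrillo et al. (2024) prove convergence to linear diffusion for mollified energies. In these methods the velocity is built explicitly from convolutions of the measure. In (2), it depends on all the tokens through a matrix scaling problem.

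We borrow two ideas. Lions and Mas-Gallic use the entropy to bound the gradient of a mollified density. Jabin and Wang (2016) and Banerjee et al. (2025) track the entropy of the joint law of all particles, the latter for Stein variational gradient descent.

## 3 A defect functional for self-transport

This section compares attention with Gaussian noise. All measures $\mu$ are compactly supported and may be atomic. Dividing space by $\sqrt\varepsilon$ and time by $\varepsilon$ reduces each statement to $\varepsilon=1$.

### 3.1 The square root of a plan

If $\mu$ is flat at the scale $\sqrt\varepsilon$, the displacement $U$ is nearly $\mathcal N(0,\varepsilon I)$. We define the **defect** of $\mu$ as

$$\mathcal D(\mu)=d-\frac{\mathbb E|U|^2}{\varepsilon}.$$

It is unchanged by the rescaling above. For tokens, it equals $d-\frac1{n\varepsilon}\sum_{ij}P_{ij}|x_i-x_j|^2$.

The change of variable $\mu\mapsto\hat\mu$ expresses self-transport through a kernel norm. It underlies the convexity of the Sinkhorn negentropy (Feydy et al., 2019), the computation of its conjugate (Mensch et al., 2019) and the associated geometry (Lavenant et al., 2024). For the Gaussian kernel this norm is an $L^2$ norm, with the following consequences.

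**Lemma 1 (The defect is a Dirichlet energy).** *In (i) and (ii), let $\varepsilon=1$ and $b=g_{1/2}*\hat\mu$.*

*(i) The variable $(X+Y+G_0)/2$ has density $b^2$, and $\mathcal D(\mu)=\int|\nabla b|^2$. In particular, $0\le\mathcal D(\mu)\le d$.*

*(ii) Given $X=x$, the variable $U+G_0$ has a density $\phi_x^2g_2$, with $\phi_x>0$ and*

$$\iint|\nabla\phi_x|^2g_2\,dw\,d\mu(x)=\frac{\mathcal D(\mu)}{16},\qquad\int\mathrm{KL}(\phi_x^2g_2\,|\,g_2)\,d\mu(x)\le\frac{\mathcal D(\mu)}4.$$

*(iii) For every $\varepsilon>0$,*

$$\varepsilon\int|v_\mu|^2d\mu\le\mathcal D(\mu),\qquad2\int\langle x,v_\mu(x)\rangle\,d\mu=d-\mathcal D(\mu).$$

By (ii), one averaged second moment controls the whole conditional law of the displacement, up to smoothing.

### 3.2 Attention as a diffusion

Because $\pi$ is symmetric, the flux $\mu v_\mu$ derives from a positive semidefinite stress, as in the formula of Irving and Kirkwood (1950). Our main estimate shows that the smoothed stress is close to that of the heat equation.

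**Proposition 1 (Stress estimate).** *Let $\theta$ be uniform on $[0,\frac12]$ and independent of $(X,Y)$. Set*

$$m=\mu*g_\varepsilon,\qquad S(p)=\varepsilon^{-1}\,\mathbb E\big[UU^\top g_\varepsilon(p-X-\theta U)\big].$$

*Then, for all $\varphi\in C_c^\infty(\mathbb R^d)$,*

$$\int\langle\nabla(\varphi*g_\varepsilon),v_\mu\rangle\,d\mu=\frac12\int\nabla^2\varphi:S\,dp.\tag{5}$$

*Moreover,*

$$\int\big\|S^{1/2}-\sqrt m\,I\big\|_F^2\,dp\le Cd\,\mathcal D(\mu).\tag{6}$$

The left side of (6) is the cost of coupling a diffusion with matrix $S/m$ to a Brownian motion. This gives stability bounds with no exponential factor.

**Proposition 2 (The defect controls the distance to the heat flow).**

*(i) Let $0<\tau\le\varepsilon$ and $\mu^+=(\mathrm{id}+\tau v_\mu)_\#\mu$. For every probability measure $\rho$ with $M(\rho)<\infty$,*

$$W_2^2(\mu^+*g_\varepsilon,\rho*g_\tau)\le W_2^2(\mu*g_\varepsilon,\rho)+Cd\,\tau\,\mathcal D(\mu).$$

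*(ii) Every solution of (4) satisfies*

$$W_2^2(\mu_t,\mu_0*g_t)\le Cd\Big(\varepsilon+\int_0^t\mathcal D(\mu_s)\,ds\Big).$$

### 3.3 Entropy production

We next show that a large defect makes the dynamics expand volume at a rate of order $1/\varepsilon$. With finitely many tokens there is one correction, the total weight $\operatorname{tr}P$ that tokens give to themselves.

**Proposition 3 (Volume expansion).**

*(i) One has $\operatorname{div}v_\mu\le d/\varepsilon$ everywhere, and*

$$\int\operatorname{div}v_\mu\,d\mu=\frac{\mathcal D(\mu)}\varepsilon+\int|v_\mu|^2d\mu.$$

*(ii) If $\tau\le\varepsilon/(32\log n)$, the map (2) is a diffeomorphism of $\mathbb R^{nd}$. With $\mu$ the empirical measure of $\mathbf x$,*

$$\log\det\frac{\partial\mathbf x^+}{\partial\mathbf x}\ge\frac\tau\varepsilon\Big(\frac n2\mathcal D(\mu)-2d\operatorname{tr}P\Big).$$

*(iii) Under the same condition, (2) does not decrease $\prod_iP_{ii}$.*

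*(iv) If $Q\subset\mathbb R^d$ has diameter at most $\sqrt\varepsilon$, then $\sum_{i:\,x_i\in Q}P_{ii}\le\sqrt e$.*

## 4 Convergence to the heat flow

We now combine Propositions 2 and 3, first for measures and then for tokens.

### 4.1 Mean-field dynamics

**Theorem 1 (Heat limit of Sinkformers).** *Let $\mu_0$ be compactly supported and absolutely continuous, and let $(\mu_t^\varepsilon)$ solve (4) from $\mu_0$. For every $T>0$,*

$$\lim_{\varepsilon\to0}\ \sup_{t\le T}W_2(\mu_t^\varepsilon,\mu_0*g_t)=0.$$

*If $\mu_0$ has finite entropy and its covariance has trace $d\sigma^2$, then for all $\varepsilon>0$ and $t\ge0$,*

$$W_2^2(\mu_t^\varepsilon,\mu_0*g_t)\le Cd\,\varepsilon\,(1+\Gamma_t),\qquad\Gamma_t=\frac d2\log\big(2\pi e(\sigma^2+t)\big)-H(\mu_0).$$

The bound grows only logarithmically in time. Some assumption on $\mu_0$ is necessary, because a measure carried by a hyperplane never leaves it. The next result shows that the dependence on $\varepsilon$ and on $\Gamma_t$ cannot be improved.

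**Proposition 4 (Optimality of the rate).** *Let $\varepsilon\le1$.*

*(i) There are a density $\mu_0\le2$ on $[0,1]^d$ and a time $t\le1$ such that $W_2(\mu_t^\varepsilon,\mu_0*g_t)\ge\sqrt{\varepsilon/d}\,/135$.*

*(ii) There are pairs $(\mu_0,t)$ with $\Gamma_t$ arbitrarily large and $W_2^2(\mu_t^\varepsilon,\mu_0*g_t)\ge\varepsilon\Gamma_t/8$.*

### 4.2 Finite networks

Let $\rho_0$ be a density with finite second moment and finite entropy. Its support may be unbounded. We draw $n$ independent tokens from $\rho_0$. Layer $k$ applies the attention sublayer (2), and then applies to each token the feed-forward map

$$\Phi_k=\mathrm{id}+\tau F_k,\qquad F_k\in C^1,\quad\operatorname{Lip}(F_k)\le\ell,\quad|F_k(0)|\le\ell.$$

Let $\mu_k$ be the empirical measure after $k$ layers. We compare it with the law obtained when every attention sublayer is replaced by independent noise:

$$\rho_{k+1}=(\Phi_k)_\#(\rho_k*g_\tau).$$

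**Theorem 2 (Attention acts as Gaussian noise).** *Let $\varepsilon\le1$, $\tau\le\varepsilon/(32\log n)$, $\tau\ell\le\frac12$ and $L=\lfloor T/\tau\rfloor$. For every $R\ge1$,*

$$\mathbb E\max_{k\le L}W_2^2(\mu_k,\rho_k)\le C_\star\Big(\mathbb EW_2^2(\mu_0,\rho_0)+\varepsilon+\frac{R^d}{n\varepsilon^{d/2}}+\max_{k\le L}\rho_k(|x|>R)\Big),$$

*where $C_\star$ depends only on $d$, $\ell$, $T$, $M(\rho_0)$ and $H(\rho_0)$.*

**Special cases.** If $F_k=0$, then $\rho_k=\rho_0*g_{k\tau}$ is exactly the heat flow. If $F_k=F$, then $\rho_k$ is the law of an Euler scheme for $d\xi=F(\xi)dt+dB$. That scheme has mean squared error $O(\tau)$, so the same bound holds against the Fokker–Planck equation. Since $C_\star$ does not depend on $\tau$, letting $\tau\to0$ also covers infinite depth.

**Explicit rates.** The last term is always $O(R^{-2})$, so the last two terms can be made $O((n\varepsilon^{d/2})^{-2/(d+2)})$ when $n\varepsilon^{d/2}\ge1$. If $\rho_0$ is sub-Gaussian, so are the $\rho_k$, uniformly in $k\le L$, and we may take $R\asymp\sqrt{\log n}$. For $d\ge2$, the sampling term is then $O(n^{-2/(d+2)})$ (Fournier and Guillin, 2015). Choosing $\varepsilon=n^{-2/(d+2)}\log n$ gives a mean squared error $O(n^{-2/(d+2)}\log n)$ with $O(n^{2/(d+2)})$ layers.

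### 4.3 Number of tokens

Theorem 2 asks for many tokens in each attention window. This requirement is necessary.

**Theorem 3 (Sharp threshold).** *Let $\rho_0$ be as in §4.2, $F_k=0$ and $T>0$. Let $n\to\infty$, $\varepsilon_n\to0$, $0<\tau_n\le\varepsilon_n/(32\log n)$ and $L=\lfloor T/\tau_n\rfloor$. Then*

$$W_2(\mu_L,\rho_0*g_T)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad n\varepsilon_n^{d/2}\to\infty.$$

Below the threshold, a fixed fraction of the tokens keep a fixed weight on themselves. The defect then stays positive, and the tokens spread strictly more slowly than heat.

## 5 Conclusion

We proved that Sinkhorn attention converges to the heat flow from rough initial data, with an optimal mean-field rate and a sharp condition on the number of tokens. The error is controlled by the defect, which can be read from the attention matrix.

We did not treat general value matrices or truncated Sinkhorn iterations, and we do not claim that the rate in $n$ is optimal. The step in Theorem 2 is smaller, by a factor $32\log n$, than the step $\tau=\varepsilon$ of Agarwal et al. Proposition 2 holds for their step, but bounding the defect in that case remains open.

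# Appendix

## A Proofs

The proofs follow the order of the statements. We write $\mathcal D$ and $v$ when the measure is clear. We use repeatedly that the squared Hellinger distance $\|\sqrt p-\sqrt q\|^2$ is at most $\mathrm{KL}(p\,|\,q)$, and that KL is jointly convex.

### A.1 Square root of a plan—Proof of Lemma 1

We take $\varepsilon=1$.

(i) Let $Z=(X+Y+G_0)/2$. Completing the square gives

$$g_1(x-y)\,g_{1/4}\Big(z-\frac{x+y}2\Big)=g_{1/2}(z-x)\,g_{1/2}(z-y).$$

Hence $(X,Y,Z)$ has law

$$g_{1/2}(z-x)\,g_{1/2}(z-y)\,\hat\mu(dx)\,\hat\mu(dy)\,dz.\tag{7}$$

So $Z$ has density $b^2$, and $X,Y$ are i.i.d. given $Z$. Since $g_{1/2}*g_{1/2}=g_1$ and $-\Delta g_1(x)=(d-|x|^2)g_1(x)$,

$$\int|\nabla b|^2=\iint(-\Delta g_1)(x-y)\,\hat\mu(dx)\hat\mu(dy)=d-\mathbb E|U|^2.$$

(ii) By (7), the density of $Z$ given $X=x$ is $g_{1/2}(z-x)b(z)/(g_1*\hat\mu)(x)$. As $U+G_0=2(Z-X)$, we get

$$\phi_x(w)^2=\frac{b(x+w/2)}{(g_1*\hat\mu)(x)},\qquad|\nabla\phi_x(w)|^2=\frac{\phi_x(w)^2}{16}\,|\nabla\log b|^2(x+w/2).$$

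Integrating against $g_2\,dw\,d\mu$ gives $\frac1{16}\mathbb E|\nabla\log b(Z)|^2=\mathcal D/16$. The Gaussian logarithmic Sobolev inequality, $\mathrm{KL}(\phi^2g_2\,|\,g_2)\le4\int|\nabla\phi|^2g_2$, gives the second claim.

(iii) A law with mean $a$ has relative entropy at least $|a|^2/4$ with respect to $g_2$. The mean of $\phi_x^2g_2$ is $-v(x)$, so (ii) gives $\int|v|^2d\mu\le\mathcal D$. Finally, $2\mathbb E\langle X,X-Y\rangle=\mathbb E|U|^2$ because $X$ and $Y$ have the same law. ∎

### A.2 Stress estimate—Proof of Proposition 1

We take $\varepsilon=1$ and set $\bar\varphi=\varphi*g_1$. Since $(X,Y)$ is exchangeable,

$$\int\langle\nabla\bar\varphi,v\rangle d\mu=\frac12\mathbb E\langle\nabla\bar\varphi(Y)-\nabla\bar\varphi(X),U\rangle=\frac12\int_0^1\mathbb E\big[U^\top\nabla^2\bar\varphi(X+sU)\,U\big]ds.$$

The last integrand is invariant under $s\mapsto1-s$, which proves (5). For (6), we compare both $S^{1/2}$ and $\sqrt m\,I$ with $bI$.

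**Step 1: Hellinger bounds.** Let $\eta(w)=\int(\phi_x(w)-1)^2d\mu(x)$. Lemma 1(ii) gives $\int\eta g_2\le\mathcal D/4$. The function $q=\phi_x-1$ is bounded with bounded gradient, so Gaussian integration by parts gives

$$\int|w|^2q^2g_2=2d\int q^2g_2+4\int q\,\langle w,\nabla q\rangle g_2\le2d\int q^2g_2+\frac12\int|w|^2q^2g_2+8\int|\nabla q|^2g_2.$$

Rearranging and integrating in $x$, we obtain

$$\int\eta\,g_2\le\frac{\mathcal D}4,\qquad\int|w|^2\eta\,g_2\le(d+1)\mathcal D.\tag{8}$$

Define nonnegative functions $a$ and $\psi$ by

$$a^2=\mu*g_{1/2},\qquad\psi(p,w)^2=\int g_{1/2}(p-x)\,\phi_x(w)^2\,d\mu(x).$$

Let $\mathcal I=\int\nabla b\,\nabla b^\top$, a positive semidefinite matrix of trace $\mathcal D$. For all $w,z\in\mathbb R^d$,

$$\|\psi(\cdot,w)-a\|^2\le\eta(w),\qquad\|a-b\|^2\le\frac{\mathcal D}4,\qquad\|b(\cdot-z)-b\|^2\le z^\top\mathcal Iz.\tag{9}$$

The first bound is the reverse triangle inequality in $L^2(g_{1/2}(p-x)\mu(dx))$, integrated in $p$. For the second, $b^2$ is the density of $X+(U+G_0)/2$. Replacing $U+G_0$ by an independent variable of density $g_2$ gives the density $a^2$. Hence $\mathrm{KL}(b^2\,|\,a^2)\le\mathcal D/4$ by Lemma 1(ii). The third bound follows by integrating $\nabla b$ along a segment.

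Since $m(p)=\mathbb E\,a(p-G/\sqrt2)^2$, the reverse triangle inequality and (9) give

$$\|\sqrt m-b\|^2\le\mathbb E\|a(\cdot-G/\sqrt2)-b\|^2\le\tfrac32\mathcal D.\tag{10}$$

**Step 2: the stress as a Gram matrix.** Set

$$\tilde U=U+G_0,\qquad\chi=\tilde U+G_1,\qquad\zeta=\theta(\tilde U-G_1)+\sqrt{\tfrac12-2\theta^2}\,G_3,\qquad X'=X+\frac{G_2}{\sqrt2}.$$

Then $\chi=U+(G_0+G_1)$, and

$$X'+\zeta=X+\theta U+\Big[\theta(G_0-G_1)+\frac{G_2}{\sqrt2}+\sqrt{\tfrac12-2\theta^2}\,G_3\Big].$$

Given $(X,Y,\theta)$, the bracket is a standard Gaussian vector independent of $G_0+G_1$. So $X'+\zeta$ has density $\bar m(p)=\mathbb E\,g_1(p-X-\theta U)$, and

$$\mathbb E\big[\chi\chi^\top;\,X'+\zeta\in dp\big]=\big(S(p)+2\bar m(p)I\big)\,dp.$$

On the other hand, $(X',\tilde U)$ has density $\psi(p,w)^2g_2(w)$ and is independent of $(\theta,G_1,G_3)$. Let $\mathbb E_0$ denote expectation over independent variables $(\tilde U,\theta,G_1,G_3)$, where $\tilde U$ now has density $g_2$ and the others keep their laws. With $\Psi_p=\psi(p-\zeta,\tilde U)$, we obtain

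$$\bar m(p)=\mathbb E_0\Psi_p^2,\qquad S(p)+2\bar m(p)I=\mathbb E_0\big[\chi\chi^\top\Psi_p^2\big],\qquad\mathbb E_0\,\chi\chi^\top=3I.\tag{11}$$

**Step 3: $\Psi_p$ is close to $b(p)$.** By (9) and translation invariance,

$$\int(\Psi_p-b(p))^2dp\le3\Big(\eta(\tilde U)+\frac{\mathcal D}4+\zeta^\top\mathcal I\zeta\Big).$$

We multiply by $d+|\chi|^2$ and apply $\mathbb E_0$ to each of the three terms.

- The first gives $\mathbb E_0[(2d+|\tilde U|^2)\eta(\tilde U)]\le Cd\,\mathcal D$, by (8).
- The second gives $d\,\mathcal D$.
- Given $\theta$, the vector $\zeta$ is centred Gaussian with covariance $(\frac12+\theta^2)I\preceq I$. Hence $\mathbb E_0(\zeta^\top\mathcal I\zeta)^2\le3\mathcal D^2$. As $\mathbb E_0(d+|\chi|^2)^2\le Cd^2$, Cauchy–Schwarz bounds the third by $Cd\,\mathcal D$.

Therefore

$$\int\mathbb E_0\big[(d+|\chi|^2)(\Psi_p-b(p))^2\big]dp\le Cd\,\mathcal D.\tag{12}$$

**Step 4: square roots.** Fix $p$. Let $s_i$ be the eigenvalues of $S(p)$, with orthonormal eigenvectors $e_i$, and set

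$$r_0^2=\mathbb E_0(\Psi_p-b)^2,\qquad r_i^2=\mathbb E_0\big[\langle e_i,\chi\rangle^2(\Psi_p-b)^2\big].$$

By (11) and the reverse triangle inequality,

$$|\sqrt{\bar m}-b|\le r_0,\qquad|\sqrt{s_i+2\bar m}-\sqrt3\,b|\le r_i.$$

It follows that

$$|\sqrt{s_i}-\sqrt{\bar m}|=\frac{\sqrt{s_i+2\bar m}+\sqrt{3\bar m}}{\sqrt{s_i}+\sqrt{\bar m}}\,\big|\sqrt{s_i+2\bar m}-\sqrt{3\bar m}\big|\le4(r_i+\sqrt3\,r_0).$$

Summing the squares over $i$ gives

$$\|S^{1/2}-bI\|_F^2\le C\Big(d\,r_0^2+\sum_{i=1}^dr_i^2\Big)=C\,\mathbb E_0\big[(d+|\chi|^2)(\Psi_p-b)^2\big].$$

Together with (12) and (10), this proves (6). ∎

### A.3 Coupling with Brownian motion—Proof of Proposition 2

We use the superposition principle (Trevisan, 2016, Theorem 2.5). Let $A_t(p)$ be a Borel field of positive semidefinite matrices. Let $(m_t)_{t\le T}$ be a weakly continuous curve of probability measures with

$$\partial_tm=\frac12\sum_{ij}\partial_{ij}(A_{ij}m),\qquad\int_0^T\!\!\int\|A_t\|_F\,dm_t\,dt<\infty.$$

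Then the martingale problem for $\frac12A_t:\nabla^2$ has a solution with marginals $m_t$. On an extended probability space, it solves $d\Xi_t=A_t^{1/2}(\Xi_t)\,dB_t$ for a Brownian motion $B$ (Karatzas and Shreve, 1991, Proposition 5.4.6).

**Lemma 2 (Comparison).** *Let $(m_t)_{t\le T}$ be a weakly continuous curve of positive probability densities with $M(m_0)<\infty$. Suppose that $\partial_tm=\frac12\sum_{ij}\partial_{ij}S_{ij}$, where $S_t(p)$ is Borel, positive semidefinite and integrable in $(t,p)$. If $M(\rho)<\infty$, then*

$$W_2^2(m_T,\rho*g_T)\le W_2^2(m_0,\rho)+\int_0^T\!\!\int\|S_t^{1/2}-\sqrt{m_t}\,I\|_F^2\,dp\,dt.$$

*Proof.* Apply the principle with $A=S/m$. Using independent randomness at time zero, draw $\xi\sim\rho$ optimally coupled with $\Xi_0$. Then $\xi+B_T$ has law $\rho*g_T$, and

$$\Xi_T-(\xi+B_T)=\Xi_0-\xi+\int_0^T\big(A_t^{1/2}(\Xi_t)-I\big)dB_t.$$

The Itô isometry gives the result. ∎

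*Proof of (i).* We take $\varepsilon=1$, so $\tau\le1$. Let $m^+=\mu^+*g_1$. Taylor's formula and (5) give

$$\int\varphi\,(m^+-m)=\frac\tau2\int\nabla^2\varphi:(S+S'),$$

where

$$S'(p)=2\tau\int_0^1(1-s)\,\mathbb E\big[v(X)v(X)^\top g_1(p-X-s\tau v(X))\big]ds\succeq0.$$

Lemma 2 thus applies on $[0,\tau]$ to $m_t=m+\frac t\tau(m^+-m)$, with stress $S+S'$. The Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}|A-B|$ and Lemma 1(iii) give

$$\int\|(S+S')^{1/2}-S^{1/2}\|_F^2\le\int\operatorname{tr}S'=\tau\int|v|^2d\mu\le\mathcal D.$$

Since $m_t$ lies pointwise between $m$ and $m^+$,

$$\|\sqrt{m_t}-\sqrt m\|^2\le\|\sqrt{m^+}-\sqrt m\|^2\le\mathrm{KL}(m^+\,|\,m)\le\frac{\tau^2}2\int|v|^2d\mu\le\mathcal D.$$

With (6), we get $\int\|(S+S')^{1/2}-\sqrt{m_t}\,I\|_F^2\le Cd\,\mathcal D$ for all $t\le\tau$, which proves (i).

*Proof of (ii).* By (5), Lemma 2 applies to $m_t=\mu_t*g_\varepsilon$. The stress is continuous in $(t,p)$, and its trace has integral at most $d$ at each time. Take $\rho=\mu_0$ and use (6). We conclude with the triangle inequality and the bound $W_2^2(\nu,\nu*g_\varepsilon)\le d\varepsilon$, valid for every $\nu$. ∎

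### A.4 Volume expansion—Proof of Proposition 3

We take $\varepsilon=1$.

(i) Differentiating the conditional mean gives

$$\nabla v(x)=I-\operatorname{Cov}(Y\mid X=x).\tag{13}$$

Both claims follow, since $\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid X)=\mathbb E|U|^2-\int|v|^2d\mu$.

(ii) **The Jacobian.** Write $u_{ij}=x_i-x_j$ and $V_i(\mathbf x)=\sum_jP_{ij}u_{ij}$, so that $\mathbf x^+=\mathbf x+\tau V(\mathbf x)$. The equations $\sum_jP_{ij}=1$ have derivative $I+P\succ0$ with respect to $f$. Hence $f$ is a smooth function of $\mathbf x$.

Perturb $\mathbf x$ in a direction $\mathbf z$, and set $a_{ij}=\langle u_{ij},z_i-z_j\rangle$ and $(\mathcal B\mathbf z)_i=\sum_jP_{ij}a_{ij}$. Then

$$\dot P_{ij}=P_{ij}(\dot f_i+\dot f_j-a_{ij}),\qquad(I+P)\dot f=\mathcal B\mathbf z.\tag{14}$$

For any fixed $\mathbf z'$, symmetry of $P$ gives $\langle\mathbf z',V\rangle=\frac12\sum_{ij}P_{ij}\langle u_{ij},z_i'-z_j'\rangle$. Differentiating with (14) shows that the Jacobian $J$ of $V$ is symmetric and equals

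$$J=J_0+\mathcal B^\top(I+P)^{-1}\mathcal B\succeq J_0,\qquad\langle\mathbf z,J_0\mathbf z\rangle=\frac12\sum_{ij}P_{ij}\big(|z_i-z_j|^2-a_{ij}^2\big).$$

In $d\times d$ blocks, $J_0=\operatorname{diag}(I-A_i)-N$, where

$$A_i=\sum_jP_{ij}u_{ij}u_{ij}^\top,\qquad N_{ij}=P_{ij}(I-u_{ij}u_{ij}^\top).$$

In particular,

$$\operatorname{tr}J_0=n\mathcal D-d\operatorname{tr}P.\tag{15}$$

**Invertibility.** By (1),

$$P_{ij}=\sqrt{P_{ii}P_{jj}}\;e^{-|u_{ij}|^2/2}.\tag{16}$$

Thus $|u_{ij}|^2\le2\log(1/P_{ij})$. A row of $P$ has Shannon entropy at most $\log n$, so $\operatorname{tr}A_i\le2\log n$. Also, $\frac12\sum_{ij}P_{ij}a_{ij}^2\le2\sum_i|z_i|^2\operatorname{tr}A_i$. Therefore

$$J\succeq J_0\succeq-(4\log n)I.\tag{17}$$

The map (2) then has a symmetric Jacobian bounded below by $\frac78I$. It is smooth and strongly monotone, hence a diffeomorphism.

**Second-order term.** The law $\phi_{x_i}^2g_2$ has second moment matrix $A_i+I$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $(A_i+I)/2$. They satisfy $\max(1,\lambda_k)\le2\log n$, since $n\ge2$. The centred Gaussian maximizes entropy for a given second moment matrix, so

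$$\mathrm{KL}(\phi_{x_i}^2g_2\,|\,g_2)\ge\frac12\sum_k(\lambda_k-1-\log\lambda_k)\ge\sum_k\frac{(\lambda_k-1)^2}{4\max(1,\lambda_k)}\ge\frac{\|A_i-I\|_F^2}{32\log n}.$$

Lemma 1(ii) now gives $\sum_i\|A_i-I\|_F^2\le8n\mathcal D\log n$.

Next, $e^{-r/2}(1-r)^2\le2$ for $r\ge0$. By (16),

$$\|N\|_F^2=\sum_{ij}P_{ij}^2\big(d-1+(1-|u_{ij}|^2)^2\big)\le2d\sum_{ij}P_{ij}\frac{P_{ii}+P_{jj}}2=2d\operatorname{tr}P.$$

Hence $\|J_0\|_F^2\le16n\mathcal D\log n+4d\operatorname{tr}P$. We combine this with (15), (17) and the inequality $\log(1+s)\ge s-s^2$, valid for $s\ge-\frac12$. For $\tau\le1/(32\log n)$,

$$\log\det(I+\tau J)\ge\log\det(I+\tau J_0)\ge\tau\operatorname{tr}J_0-\tau^2\|J_0\|_F^2\ge\tau\Big(\frac n2\mathcal D-2d\operatorname{tr}P\Big).$$

(iii) Let $\mathcal E(\mathbf x)=\sum_if_i=\frac12\sum_i\log P_{ii}$. Summing the coordinates of the second equation in (14) gives $\nabla\mathcal E=V$. By (17),

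$$\mathcal E(\mathbf x+\tau V)\ge\mathcal E(\mathbf x)+\tau(1-2\tau\log n)|V|^2\ge\mathcal E(\mathbf x).$$

(iv) Let $i$ maximize $P_{ii}$ among the tokens in $Q$. By (16), $1\ge\sum_{j:\,x_j\in Q}P_{ij}\ge e^{-1/2}\sum_{j:\,x_j\in Q}P_{jj}$. ∎

### A.5 Mean-field limit—Proofs of Theorem 1 and Proposition 4

**Existence of solutions.** The token equation $\dot x_i=v_\mu(x_i)$ is smooth, and $\max_i|x_i|$ grows at most by a factor $e^{2t/\varepsilon}$. Its empirical measures solve (4). Approximate $\mu_0$ by empirical measures on its support. The resulting curves are equi-Lipschitz in $W_2$ on bounded intervals, so a subsequence converges. The continuity of $\mu\mapsto\hat\mu$ lets us pass to the limit in (4).

*Proof of Theorem 1.* We drop the superscript $\varepsilon$. The field $v_{\mu_t}$ and its spatial gradient are continuous in $(t,x)$. By (13), the gradient is bounded on bounded time intervals. Hence $\mu_t=(\mathsf X_t)_\#\mu_0$, where the flow $\mathsf X_t$ of this field is a $C^1$ diffeomorphism.

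Let $p_t$ be the density of $\mu_t$ and let $\mathcal J_t=\det\nabla\mathsf X_t$, so that $p_0=\mathcal J_t\cdot(p_t\circ\mathsf X_t)$. Liouville's formula and Proposition 3(i) give

$$\int_0^t\mathcal D(\mu_s)\,ds\le\varepsilon\int\log\mathcal J_t\,d\mu_0,\qquad\varepsilon\log\mathcal J_t\le d\cdot t.\tag{18}$$

After a translation, we may assume that $\mu_0$ is centred. Lemma 1(iii) then gives $M(\mu_t)\le d(\sigma^2+t)$.

Suppose that the entropy is finite. Then $\int\log\mathcal J_t\,d\mu_0=H(\mu_t)-H(\mu_0)\le\Gamma_t$, by the Gaussian maximum entropy bound. Proposition 2(ii) gives the stated rate.

For a general density, (18) gives

$$\int_0^T\mathcal D(\mu_s)\,ds\le\int\min\{d\cdot T,\ \varepsilon\log_+p_0\}\,d\mu_0+\varepsilon\int p_T\log_+\frac1{p_T}.$$

The first term tends to zero by dominated convergence. Since $p\log(1/p)\le p|x|^2+e^{-|x|^2}$, the second is at most $\varepsilon\big(d(\sigma^2+T)+\pi^{d/2}\big)$. Proposition 2(ii) concludes the proof. ∎

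*Proof of Proposition 4.* (i) Choose $\omega\in2\pi\mathbb N$ with $20\le\omega\sqrt{\varepsilon/d}\le27$. Let $\mu_0$ have density $1+\varphi$ on $[0,1]^d$, where $\varphi(x)=\cos(\omega x^{(1)})$ and $x^{(1)}$ is the first coordinate. Take $t=2/\omega^2$. Then

$$\int\varphi\,d\mu_0=\frac12,\qquad\int\varphi\,d(\mu_0*g_t)=\frac1{2e}.$$

By Lemma 1(iii), $|\int\varphi\,d(\mu_t-\mu_0)|\le\omega t\sqrt{d/\varepsilon}\le\frac1{10}$. Since $\varphi$ is $\omega$-Lipschitz,

$$W_2(\mu_t,\mu_0*g_t)\ge\frac1\omega\Big(\frac12-\frac1{2e}-\frac1{10}\Big)\ge\frac1{5\omega}\ge\frac{\sqrt{\varepsilon/d}}{135}.$$

(ii) Let $s\ge4$ and $t=s\varepsilon$. Let $\mu_0$ be uniform on a centred cube, with $\sigma^2=\varepsilon e^{-2s}$. Since $X$ and $Y$ are conditionally i.i.d., $\mathbb E\langle X,Y\rangle\ge0$. Thus

$$\frac d{dt}M(\mu_t)=\frac{\mathbb E|U|^2}\varepsilon\le\frac{2M(\mu_t)}\varepsilon,$$

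and $M(\mu_t)\le d\varepsilon$. On the other hand, $M(\mu_0*g_t)\ge sd\varepsilon$. Therefore $W_2^2(\mu_t,\mu_0*g_t)\ge d\varepsilon(\sqrt s-1)^2\ge sd\varepsilon/4$. Finally,

$$\Gamma_t=\frac d2\log\Big(\frac{\pi e}6\big(1+se^{2s}\big)\Big)\in[sd,\,2sd].\qquad∎$$

### A.6 Finite networks—Proof of Theorem 2

The constant $C_\star$ may change from line to line. We write $\mathcal D_k=\mathcal D(\mu_k)$, and $P^k$ for the attention matrix of $\mu_k$.

**Moments.** By Lemma 1(iii), an attention sublayer satisfies

$$M(\mu_k^+)\le M(\mu_k)+\tau d-\tau\Big(1-\frac\tau\varepsilon\Big)\mathcal D_k.\tag{19}$$

Also, $|\Phi_k(x)|\le(1+\tau\ell)|x|+\tau\ell$. Hence $\mathbb EM(\mu_k)\le C_\star$ and $M(\rho_k)\le C_\star$ for $k\le L$.

**The defect controls the error.** Let $w_k=W_2^2(\mu_k*g_\varepsilon,\rho_k)$. For any $\nu$, coupling $\Phi_k(x)+\sqrt\varepsilon G$ with $\Phi_k(x+\sqrt\varepsilon G)$ gives

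$$W_2\big(((\Phi_k)_\#\nu)*g_\varepsilon,\ (\Phi_k)_\#(\nu*g_\varepsilon)\big)\le\tau\ell\sqrt{d\varepsilon}.$$

With Proposition 2(i), this yields

$$\sqrt{w_{k+1}}\le(1+\tau\ell)\sqrt{w_k+Cd\,\tau\mathcal D_k}+\tau\ell\sqrt{d\varepsilon}.$$

Squaring gives $w_{k+1}\le(1+\tau\ell)^3(w_k+Cd\,\tau\mathcal D_k)+2\tau\ell d\varepsilon$. Let $E_k=\mathbb E\max_{j\le k}W_2^2(\mu_j,\rho_j)$. Iterating, removing the smoothing and taking expectations, we obtain

$$E_k\le C_\star\Big(E_0+\varepsilon+\sum_{j<k}\tau\,\mathbb E\mathcal D_j\Big).\tag{20}$$

**The entropy controls the defect.** Each $\Phi_k$ is a diffeomorphism whose Jacobian determinant is at least $(1-\tau\ell)^d\ge e^{-2d\tau\ell}$. By Proposition 3(ii), the joint law of the $n$ tokens after $k$ layers therefore has a density $q_k$ on $\mathbb R^{nd}$. All log-determinants are bounded below, so the change of variables formula gives

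$$\frac{H(q_k)}n\ge H(\rho_0)-2d\ell T+\frac1\varepsilon\sum_{j<k}\tau\,\mathbb E\Big[\frac{\mathcal D_j}2-\frac{2d}n\operatorname{tr}P^j\Big].$$

The left side is at most $\frac d2\log(2\pi e\,\mathbb EM(\mu_k)/d)\le C_\star$. Hence

$$\sum_{j<k}\tau\,\mathbb E\mathcal D_j\le C_\star\varepsilon+4d\sum_{j<k}\tau\,\frac{\mathbb E\operatorname{tr}P^j}n.\tag{21}$$

**The error controls the trace.** Cover the ball of radius $2R$ by at most $(CR/\sqrt\varepsilon)^d$ sets of diameter $\sqrt\varepsilon$. We apply Proposition 3(iv) in each set, and use $P^j_{ii}\le1$ outside the ball. An optimal coupling of $\mu_j$ and $\rho_j$ gives

$$\mu_j(|x|>2R)\le\rho_j(|x|>R)+R^{-2}W_2^2(\mu_j,\rho_j).$$

Since $R\ge1$, it follows that

$$\frac{\mathbb E\operatorname{tr}P^j}n\le\frac{C_\star R^d}{n\varepsilon^{d/2}}+\rho_j(|x|>R)+E_j.\tag{22}$$

Combining (20), (21) and (22), we obtain for all $k\le L$

$$E_k\le C_\star\Big(E_0+\varepsilon+\frac{R^d}{n\varepsilon^{d/2}}+\max_{j\le L}\rho_j(|x|>R)\Big)+C_\star\sum_{j<k}\tau E_j.$$

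The discrete Grönwall lemma concludes the proof. ∎

### A.7 Sharp threshold—Proof of Theorem 3

**Sufficiency.** Since $M(\rho_0)<\infty$, we have $\mathbb EW_2^2(\mu_0,\rho_0)\to0$. We apply Theorem 2 with $R=(n\varepsilon_n^{d/2})^{1/(d+2)}$, and use $\rho_k(|x|>R)\le C_\star R^{-2}$ and $L\tau_n\to T$.

**Necessity.** Suppose that $n(2\pi\varepsilon_n)^{d/2}\le N_0$ along a subsequence. Let $K_{ij}=e^{-|x_i-x_j|^2/(2\varepsilon)}$ for the initial tokens. Jensen's inequality gives

$$\sum_jP^0_{ij}\log\frac{P^0_{ij}}{K_{ij}}\ge-\log\sum_jK_{ij}.$$

Summed over $i$, the left side equals $2\sum_if_i=\sum_i\log P^0_{ii}$. Thus the nonnegative variable $\Lambda=-\frac1n\sum_i\log P^0_{ii}$ satisfies

$$\mathbb E\Lambda\le\mathbb E\log\sum_jK_{1j}\le\int\rho_0\log\big(1+N_0\,\rho_0*g_\varepsilon\big)\le\log2+\int\rho_0\log(1+N_0\rho_0)=:\Lambda_0.$$

The second inequality is Jensen's, conditionally on $x_1$. The third uses $1+N_0r\le(1+N_0\rho_0)(1+r/\rho_0)$ with $r=\rho_0*g_\varepsilon$, followed by Jensen's inequality. The constant $\Lambda_0$ is finite because $\rho_0$ has finite entropy.

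With probability at least $\frac12$, we have $\Lambda\le2\Lambda_0$. On this event, Proposition 3(iii) shows that at every layer, at least half of the tokens satisfy $P^k_{ii}\ge\beta$, where $\beta=e^{-4\Lambda_0}$. For such a token, the law of $U$ given $X=x_i$ has an atom of mass at least $\beta$ at the origin.

We claim that

$$\kappa:=\inf\big\{\mathrm{KL}(\lambda*g_1\,|\,g_2):\ \lambda\text{ a probability measure},\ \lambda(\{0\})\ge\beta\big\}>0.$$

Otherwise, Pinsker's inequality gives admissible $\lambda_j$ with $\lambda_j*g_1\to g_2$ in total variation. Dividing characteristic functions shows that $\lambda_j\to g_1$ weakly. This contradicts the portmanteau theorem on the closed set $\{0\}$.

On the same event, Lemma 1(ii) gives $\mathcal D_k\ge2\kappa$ for all $k$. Since $\tau\le\varepsilon/2$, (19) yields

$$M(\mu_L)\le M(\mu_0)+(d-\kappa)L\tau.$$

The right side converges in probability to $M(\rho_0)+(d-\kappa)T$, whereas $M(\rho_0*g_T)=M(\rho_0)+d\cdot T$. The function $\sqrt M$ is 1-Lipschitz for $W_2$. Along the subsequence, $W_2(\mu_L,\rho_0*g_T)$ therefore exceeds a positive constant with probability at least $\frac12-o(1)$. ∎
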